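# On the loss of optimality in equilibrium stopping under aggregation of diverse discount rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner stops a one-dimensional diffusion for a group whose members have different positive discount rates. Deng, Yu and Zhang proved that one mild equilibrium is best at every state, for the Put payoff and under conditions on the diffusion and the attitude function. We ask whether, beyond this setting, some equilibrium is at least within a constant factor of every other one at every state, in certainty equivalents. Over bounded continuous nonnegative payoffs there is a dichotomy. Take any normalized, monotone and continuous aggregation rule that never ignores the most impatient members. If it is an infimum of rank-weighted averages, an optimal equilibrium always exists. Otherwise no constant factor can be guaranteed. Every continuous, strictly increasing, non-affine attitude function has an unbounded factor, already with three discount rates. For the Put payoff with nonnegative drift and the attitude function $-x^{-q}$, $q>0$, we find the worst-case factor. It is exactly $e^L$, where $L=q^{-1}\ln(1/\omega)$ and $\omega$ is the mass of the largest rate. If the diffusion satisfies all the conditions of Deng, Yu and Zhang, it is $(1+o(1))L/\ln L$ as $\omega\to0$ with $q$ fixed.

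**Mathematics Subject Classification (2020)**: 60G40, 91B14, 91A15

**Keywords**: Diverse discount rates, aggregation rule, time inconsistency, optimal equilibrium, lower bound

## 1 Introduction

People who share a long-term project seldom agree on how to discount it; see Weitzman (2001). A planner who respects all their views is typically time inconsistent (Jackson and Yariv (2015)). The consistent planning of Strotz (1956) then asks her to find the policies that her future selves will follow, and to select the best of them. The selection is unambiguous when one equilibrium is best at every state. Such an equilibrium is called optimal.

For stopping problems, mild equilibria were introduced by Huang and Nguyen-Huu (2018). Huang and Zhou (2020) proved that the smallest one is optimal in dimension one, under decreasing impatience and an integrability condition. This covers the linear aggregation of Ebert, Wei and Zhou (2020). Deng, Yu and Zhang (2025), henceforth DYZ, proposed the nonlinear criterion
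$$\int_0^\infty\phi\big(\mathbb E^x[e^{-r\tau}g(X_\tau)]\big)\,dF_\rho(r),\tag{1.1}$$
where $F_\rho$ is the distribution of discount rates and $\phi$ is an attitude function. Their Theorem 4.8 gives an optimal equilibrium for the Put payoff $g(x)=(K-x)^+$. It assumes two conditions, C-(i) and C-(ii), on the diffusion, and a condition C-(iii) requiring $x\phi'(x)$ to be nondecreasing. They leave general payoffs open.

Some negative results are known. DYZ give examples with no optimal equilibrium for $\phi(x)=\min(x,\alpha)$, which is not strictly increasing. Huang and Zhou (2020) and Huang and Yu (2021) give examples with unbounded payoffs, and Nutz and Zhang (2020) give one for conditional stopping. Cao, Guan, Liang and Luo (2026) apply the aggregation (1.1) to dividend control and rule out barrier equilibria for power and logarithmic $\phi$. To our knowledge, none of these works measures the loss when an optimal equilibrium is missing.

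We call an equilibrium $\Gamma$-optimal if, at every state, no equilibrium has a certainty equivalent more than $\Gamma$ times as large. We make three contributions.

First, the theorem of DYZ does not extend to general payoffs, even approximately. For every continuous, strictly increasing, non-affine $\phi$ and every $\Gamma$, we construct a problem with no $\Gamma$-optimal equilibrium (Theorem 4.5). It has at most three rates, its diffusion satisfies C-(i) and C-(ii), and its payoff is a sum of four butterfly spreads. For $\phi(x)=\sqrt x$ or $\ln x$, only the payoff differs from their setting.

Second, we determine which rules escape this lower bound (Theorem 4.4). Among all normalized, monotone and continuous aggregation rules, those that always admit an optimal equilibrium are exactly the infima of rank-weighted averages. Any other such rule admits no constant factor, provided it never ignores the most impatient members. Here "always" ranges over diffusions, distributions of positive rates, and bounded continuous nonnegative payoffs.

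Third, we keep the Put payoff and C-(i), and violate C-(iii) by taking $\phi(x)=-x^{-q}$. We prove matching upper and lower bounds in terms of the mass of the largest rate. They are asymptotically sharp with C-(ii) (Theorem 5.2) and exact without it (Theorem 5.3).

Section 2 sets up the model, and Section 3 treats the rules for which optimal equilibria exist. Section 4 contains the construction and the dichotomy. Section 5 is devoted to the Put payoff.

## 2 Problem Formulation

A *problem* consists of the following data.

- A diffusion $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$ that never leaves $(0,\infty)$, with locally Lipschitz coefficients and $\sigma>0$.
- A bounded continuous payoff $g\ge0$.
- A distribution $F_\rho$ on $(0,\infty)$.

The conditions of DYZ on the diffusion are as follows.

**C-(i)**: $\mu\ge0$.

**C-(ii)**: For each $r>0$, the function $(\mu+\sqrt{\mu^2+2r\sigma^2})/\sigma^2$ has negative derivative. Moreover, $(\mu+1)/\sigma^2$ is bounded near $+\infty$, and $+\infty$ is a natural boundary.

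Index the members by their rank $u\in(0,1)$, and give member $u$ the rate $r(u)=F_\rho^{-1}(u)$. A stopping policy is a closed set $R\subseteq(0,\infty)$, with entry time $\tau_R$. Closedness is no restriction, since taking closures does not change hitting times (DYZ, Lemma 2.2). We write $\tau_a$ for $\tau_{\{a\}}$. The members' values are
$$v^R(x)(u):=\mathbb E^x\big[e^{-r(u)\tau_R}g(X_{\tau_R});\ \tau_R<\infty\big].$$
Thus $v^R(x)$ is a *profile*: a bounded nonincreasing function from $(0,1)$ to $[0,\infty)$. Profiles that agree a.e. are identified, and numbers stand for constant profiles.

An *aggregation rule* $A$ assigns a number to each profile. We always assume A-(i) below, and say when the other two conditions are used.

**A-(i)**: $A(c)=c$ for constants, and $y\le z$ implies $A(y)\le A(z)$.

**A-(ii)**: $A$ is continuous under bounded a.e. convergence.

**A-(iii)**: $A(c\mathbf 1_{(0,1-\eta)})<c$ for all $c>0$ and $\eta\in(0,1)$.

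An *attitude function* is a continuous, strictly increasing $\phi:[0,\infty)\to[-\infty,\infty)$. The certainty equivalent of (1.1) is the rule
$$A_\phi(y):=\phi^{-1}\Big(\int_0^1\phi(y(u))\,du\Big).$$
It satisfies A-(i), and also A-(ii) and A-(iii) when $\phi(0)>-\infty$.

**Definition 2.1.** Let $V(x,R):=A(v^R(x))$. A policy $R$ is an *equilibrium* if $V(\cdot,R)\ge g$. For $\Gamma\ge1$, an equilibrium $S$ is *$\Gamma$-optimal* if
$$V(x,R)\le\Gamma\,V(x,S)\qquad\text{for all $x>0$ and all equilibria $R$.}$$
It is *optimal* if it is $1$-optimal. The *loss factor* of a problem is the infimum of the $\Gamma$ for which a $\Gamma$-optimal equilibrium exists.

For $A=A_\phi$, these are the mild and optimal equilibria of DYZ. Ratios are taken in certainty equivalents because the preference (1.1) determines $\phi$ only up to an affine map.

## 3 Characterization of Maxmin Rules

**Definition 3.1.** A rule is *maxmin* if there is a set $\Pi$ of probability densities on $(0,1)$ such that $A(y)=\inf_{\pi\in\Pi}\int_0^1y\pi\,du$ for every profile $y$.

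This form goes back to Gilboa and Schmeidler (1989), and Chambers and Echenique (2018) use maxmin criteria for multiple discount rates. On finite samples, these rules are, up to sign, the natural risk statistics of Kou, Peng and Heyde (2013). The next lemma is a version of their representation; see also Ahmed, Filipović and Svindland (2008).

**Lemma 3.1.** *Under A-(ii), a rule is maxmin if and only if, for all profiles $y,z$ and all $\alpha,\beta\ge0$,*
$$A(\alpha y+\beta)=\alpha A(y)+\beta,\qquad A(y+z)\ge A(y)+A(z).\tag{3.1}$$

*Proof.* A maxmin rule clearly satisfies (3.1). Conversely, for $f\in L^\infty(0,1)$ put $f_*(u):=\operatorname{ess\,inf}_{(0,u)}f$, and let $U(f):=A(f_*+c)-c$ for any $c\ge\|f\|_\infty$. Then $U$ extends $A$. It is monotone, positively homogeneous and superadditive, and it commutes with adding constants. If $f_k\downarrow f$ a.e., then $(f_k)_*\downarrow f_*$, so $U(f_k)\downarrow U(f)$.

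A functional on $L^\infty$ with these properties is an infimum of integrals against probability densities (Delbaen (2002), Theorem 3.2). ∎

**Proposition 3.2.** *If $A$ is maxmin, then in every problem the intersection of all equilibria is an optimal equilibrium.*

*Proof.* For $\pi\in\Pi$, let $D_\pi(t):=\int_0^1e^{-r(u)t}\pi(u)du$. This function decreases continuously from $1$ to $0$. Chebyshev's inequality gives $D_\pi(s)D_\pi(t)\le D_\pi(s+t)$. Put $J_\pi(x,R):=\mathbb E^x[D_\pi(\tau_R)g(X_{\tau_R})]$, so that $V=\inf_\pi J_\pi$.

For such discount functions and bounded continuous $g\ge0$, Huang and Zhou (2020, Lemma 3.1 and Proposition 4.1) prove two facts.

- If $J_\pi(\cdot,R)\ge g$ and $R\subseteq T$, then $J_\pi(\cdot,R)\ge J_\pi(\cdot,T)$.
- The closed sets $R$ with $J_\pi(\cdot,R)\ge g$ are stable under finite intersections.

A policy is an equilibrium exactly when $J_\pi(\cdot,R)\ge g$ for every $\pi$. By the second fact and the Lindelöf property, the intersection $R^*$ of all equilibria is the limit of a decreasing sequence of equilibria $R_k$. Path continuity gives $\tau_{R_k}\uparrow\tau_{R^*}$, so $J_\pi(\cdot,R^*)\ge g$ by bounded convergence. The first fact now shows that $R^*$ is optimal. ∎

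## 4 Necessary Conditions for Approximate Optimality

Call a problem *elementary* if it has the following properties.

- The distribution $F_\rho$ has finite support.
- The coefficients $\mu,\sigma$ are smooth and Lipschitz, and satisfy C-(i) and C-(ii).
- The payoff is a sum of four piecewise linear tents with disjoint supports.

Fix a partition of $(0,1)$ into $n$ intervals. Identify the profiles that are constant on these intervals with the cone
$$\mathcal D_n:=\{y_1\ge\dots\ge y_n\ge0\}.$$
In Sections 4.1–4.3 we assume that $A$ is continuous on $\mathcal D_n$. This holds under A-(ii), and it holds for every $A_\phi$. For rates $\mathbf r=(r_i)$ with $0<r_1<\dots<r_n$, let
$$\mathcal P_{\mathbf r}:=\Big\{\Big(h\prod_{j=1}^{p}(1+r_it_j)^{-1}\Big)_{i\le n}:\ h>0,\ p\ge0,\ t_1,\dots,t_p>0\Big\}.$$
This set contains the positive constants and is stable under positive scaling.

### 4.1 Construction of the diffusion

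Consider points $x_1<x_2<x_3<x_4$ with rewards $h_1,\dots,h_4>0$. We use three vector-valued functions, whose $i$-th coordinates are computed with the rate $r_i$. Let $u^{13}$ be the expected discounted reward on exit from $(x_1,x_3)$, and let $u^{24}$ be the one on exit from $(x_2,x_4)$. On $[x_1,x_4]$, let
$$\bar u_i(x):=h_1\mathbb E^x[e^{-r_i\tau_{x_1}}]+h_4\mathbb E^x[e^{-r_i\tau_{x_4}}].$$

**Lemma 4.1.** *Let $y,z\in\mathcal P_{\mathbf r}$, $\lambda\in(0,1)$ and $h_2,h_3>0$. One can choose a diffusion with smooth Lipschitz coefficients satisfying C-(i) and C-(ii), the points $x_j$, and $h_1,h_4$, so that*
$$u^{13}(x_2),\qquad u^{24}(x_3),\qquad \bar u(x_3)$$
*are arbitrarily close to $y$, $\lambda h_2+(1-\lambda)z$ and $\lambda y+(1-\lambda)z$, respectively.*

*Proof.* *Step 1.* This step is an elementary case of the theory of Stieltjes strings. For a finite measure $m$ on $[0,1]$, put
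$$\psi_m(r):=1+\sum_{k\ge1}r^k\int_{[0,1]^k}\prod_{l=1}^k(s_{l+1}-s_l)^+\,m(ds_1)\cdots m(ds_k),\qquad s_{k+1}:=1.$$
If $m$ has a continuous density, this is the value at $1$ of the solution of $f''=rmf$ with $f(0)=1$ and $f'(0)=0$. The $k$-th integrand is continuous and at most $k^{-k}$, so $\psi_m(r)$ is weakly continuous in $m$.

Place mass $t_j\theta^{-j}$ at $1-\theta^j$, for $j=1,\dots,p$. The indices $j_1<\dots<j_k$ contribute
$$r^k\prod_{l\le k}t_{j_l}\prod_{l<k}(1-\theta^{j_{l+1}-j_l}).$$
Hence $\psi_m(r)\to\prod_j(1+rt_j)$ as $\theta\downarrow0$.

Smoothing the atoms gives smooth densities $m_-,m_+\ge0$ and numbers $h_1,h_4$ such that $h_1/\psi_{m_-}(r_i)$ and $h_4/\psi_{m_+}(r_i)$ are as close as we wish to $y_i$ and $z_i$. Extend $m_\pm$ to smooth nonnegative functions that equal $0$ on $(-\infty,0]$ and $1$ on $[2,\infty)$.

*Step 2.* On $\mathbb R$, let $dY_t=b(Y_t)dW_t$, where
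$$b:=\sqrt{2/m_\varepsilon},\qquad m_\varepsilon(\xi):=\varepsilon+\varepsilon^{-2}\Big(m_-\big(-\tfrac\xi\varepsilon\big)+m_+\big(\tfrac{\xi-1}\varepsilon\big)\Big).$$
Take the four points to be $-\varepsilon$, $0$, $1-\lambda$ and $1+\varepsilon$.

Let $f$ be a coordinate of $u^{13}$, $u^{24}$ or $\bar u$, with rate $r$. It solves $f''=rm_\varepsilon f$ and is bounded uniformly in $\varepsilon$. On the part of its domain inside $[0,1]$, we have $f''=O(\varepsilon)$. There $f'$ is therefore bounded, and $f$ is within $O(\varepsilon)$ of an affine function.

If the domain contains $[-\varepsilon,0]$, then $\tilde f(s):=f(-\varepsilon s)$ solves $\tilde f''=r(m_-+\varepsilon^3)\tilde f$, with $\tilde f'(0)=O(\varepsilon)$. The same reasoning applies on $[1,1+\varepsilon]$. Whenever the points lie in the domain, we obtain
$$f(-\varepsilon)=\psi_{m_-}(r)f(0)+O(\varepsilon),\qquad f(1+\varepsilon)=\psi_{m_+}(r)f(1)+O(\varepsilon).$$
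This proves the assertions about $u^{13}$ and $u^{24}$. It proves the one about $\bar u$ once we know that its boundary values tend to $h_1$ and $h_4$.

To see this, let $f(\xi):=\mathbb E^\xi[e^{-r\tau_{-\varepsilon}}]$ on $[-\varepsilon,\infty)$. It is convex and decreasing, with values in $[0,1]$. Hence $-1\le f'\le0$ on $[1,\infty)$, and
$$1\ge\int_{1+2\varepsilon}^{1+3\varepsilon}f''\,d\xi\ge\frac r\varepsilon f(1+3\varepsilon).$$
So $f(1+\varepsilon)\le\varepsilon/r+2\varepsilon$. The other endpoint is symmetric.

*Step 3.* Fix a small $\varepsilon$. Put $X:=e^{kY}$ with $k>\sup|b'|/b$, and move the four points accordingly. Then
$$\sigma(x)=kx\,b(k^{-1}\ln x),\qquad \mu(x)=\frac{\sigma^2(x)}{2x},\qquad \sigma'>0.$$
The first function in C-(ii) equals $\frac1{2x}+\big(\frac1{4x^2}+\frac{2r}{\sigma^2(x)}\big)^{1/2}$, which has negative derivative. Near $0$ and near $\infty$, the coefficients are those of a geometric Brownian motion. The remaining requirements follow. ∎

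### 4.2 Two incompatible equilibria

**Definition 4.1.** A *conflict of size $\Gamma\ge1$* consists of rates $\mathbf r$, profiles $y,z\in\mathcal P_{\mathbf r}$, a number $\lambda\in(0,1)$ and rewards $h_2,h_3>0$ such that
$$A(y)>\Gamma h_2,\qquad A(\lambda h_2+(1-\lambda)z)>\Gamma h_3,\qquad A(\lambda y+(1-\lambda)z)<h_3.$$

At $x_2$ the planner is willing to wait. At $x_3$ she is willing to wait if she will stop at $x_2$, but not otherwise. Part (b) below shows that an arbitrarily small impatient minority turns any conflict into an arbitrarily large loss.

**Proposition 4.2.** *Suppose that a conflict of size $\Gamma$ exists.*

*(a) Some elementary problem with $n$ rates has no $\Gamma$-optimal equilibrium and no smallest equilibrium.*

*(b) Under A-(ii) and A-(iii), for every $\Gamma'>1$, some elementary problem with $n+1$ rates has no $\Gamma'$-optimal equilibrium.*

*Proof.* By Lemma 4.1, fix a diffusion, points and rewards with
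$$A(u^{13}(x_2))>\Gamma h_2,\qquad A(u^{24}(x_3))>\Gamma h_3,\qquad A(\bar u(x_3))<h_3.\tag{4.1}$$
Let $H:=\max_jh_j$. Fix $d>0$ such that $2d$ is less than $x_1$ and less than each $x_{j+1}-x_j$. For $0<\delta'\le\delta<d/2$, put
$$T_2:=[x_2-\delta,x_2+\delta'],\qquad T_3:=[x_3-\delta',x_3+\delta],\qquad T_j:=[x_j-\delta',x_j+\delta']\quad(j=1,4).$$
Let $g$ be the sum of the tents with supports $T_j$ and peaks $g(x_j)=h_j$. We always choose $\delta$ before $\delta'$.

We need one estimate. Let $j\in\{2,3\}$, let $S$ be closed, and take $x\in T_j$ and $s\in S\cap T_j$. Suppose that $g\le c$ at $s$ and at all points of $S\cap T_j$ on the same side of $s$ as $x$. Then
$$v^S(x)\le c+C|x-s|,\tag{4.2}$$
where $C$ does not depend on $\delta$, $\delta'$ or the rates. Indeed, the payoff is at most $c$ unless $X$ leaves $(x_j-d,x_j+d)$ before hitting $s$. The scale function is $C^1$ with positive derivative, so this event has probability $O(|x-s|)$.

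*Step 1: for small $\delta$, every equilibrium meets $T_2\cup T_3$.* If $S$ misses both intervals, a positive payoff can be collected only in $T_1\cup T_4$. Hence
$$v_i^S(x_3)\le h_1\mathbb E^{x_3}[e^{-r_i\tau_{x_1+\delta}}]+h_4\mathbb E^{x_3}[e^{-r_i\tau_{x_4-\delta}}].$$
The right side tends to $\bar u_i(x_3)$ as $\delta\to0$. By (4.1), $V(x_3,S)<h_3=g(x_3)$ for small $\delta$, so $S$ is not an equilibrium. The conclusion persists if some members' rates are raised.

*Step 2: either interval alone can be avoided.* Let
$$R_2:=\{x_1,x_4\}\cup[x_3,x_3+\delta],\qquad R_3:=\{x_1,x_4\}\cup[x_2-\delta,x_2].$$
We have $v^{R_2}=u^{13}$ on $T_2$ and $v^{R_3}=u^{24}$ on $T_3$. For small $\delta$, (4.1) gives
$$V(\cdot,R_j)>h_j\ge g\quad\text{on }T_j,\qquad j=2,3.\tag{4.3}$$
Every other point of $\{g>0\}\setminus R_j$ lies on a side of width $\delta'$ next to a peak $x_k\in R_j$. The finitely many coordinates of $v^{R_j}$ do not depend on $\delta'$. They equal $h_k$ at $x_k$ and are Lipschitz near $x_k$, while $g$ falls with slope $h_k/\delta'$. For small $\delta'$ they all dominate $g$ on these sides. Thus $R_2$ and $R_3$ are equilibria.

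*Step 3: proof of (a).* An equilibrium $S$ meets $T_j$ for some $j\in\{2,3\}$. Then (4.2) gives $V(x_j,S)\le h_j+C\delta$. The number $V(x_j,R_j)$ exceeds $\Gamma h_j$ and does not depend on $\delta$. So for small $\delta$, no equilibrium is $\Gamma$-optimal. Also, by Step 1, the set $R_2\cap R_3=\{x_1,x_4\}$ contains no equilibrium.

*Step 4: proof of (b).* By A-(ii), choose $\eta>0$, smaller than the length of the last interval of the partition, such that
$$A\big(u^{13}(x_2)\mathbf 1_{(0,1-\eta)}\big)>h_2,\qquad A\big(u^{24}(x_3)\mathbf 1_{(0,1-\eta)}\big)>h_3.$$
Fix $\delta$ so that Step 1 holds and these inequalities hold within distance $\delta$ of $x_2$ and $x_3$, respectively. Give the members in $[1-\eta,1)$ a new rate $\varrho>r_n$. For every $\varrho$, Steps 1 and 2, including (4.3), remain valid once $\delta'$ is small.

Put $\theta:=1/\Gamma'$. By A-(ii), A-(iii) and compactness, there is $\beta>0$ with
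$$A\big(c\mathbf 1_{(0,1-\eta)}+\beta\big)<c-\beta\qquad\text{for all }c\in[\theta\min(h_2,h_3),H].\tag{4.4}$$
Make the remaining choices in this order.

1. Choose $t>0$ with $2t\le\theta\delta$, $2Ct\le\beta$ and $Ht/\delta\le\beta$.
2. Choose $\varrho$ so large that $H\,\mathbb E^x[e^{-\varrho\zeta}]\le\beta$ for all $x\in[x_2-\delta,x_3+\delta]$, where $\zeta$ is the exit time from $(x-t,x+t)$. This is possible because the coefficients are locally bounded.
3. Choose $\delta'\le t$ small enough for Step 2.

Let $S$ be an equilibrium that meets $T_2$, and let $s:=\min(S\cap T_2)$. We claim that $s\le x_2-\delta+\theta\delta$. Suppose not, and put
$$s':=\min(s,x_2),\qquad c:=g(s')\in[\theta h_2,h_2],\qquad x:=s'-t.$$
Then $g(s)\le c$ and $|x-s|\le2t$. By (4.2), every member's value at $x$ is at most $c+\beta$. The interval $(x-t,x+t)$ lies in $T_2\setminus S$, so the members with rate $\varrho$ have value at most $\beta$. Now (4.4) gives
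$$V(x,S)<c-\beta\le c-h_2t/\delta=g(x),$$
which is a contradiction.

The claim and (4.3) yield
$$V(s,S)=g(s)\le\theta h_2<\theta\,V(s,R_2).$$
If $S$ meets $T_3$, the mirror argument applies to $\max(S\cap T_3)$ and $R_3$. By Step 1, no equilibrium is $\Gamma'$-optimal. ∎

### 4.3 Rules without a conflict

**Proposition 4.3.** *Every interior point of $\mathcal D_n$ is an interior point of $\mathcal P_{\mathbf r}$ for some $\mathbf r$. If no conflict of size $1$ exists, then (3.1) holds on $\mathcal D_n$.*

*Proof.* Write $\mathcal D_n^\circ=\{y_1>\dots>y_n>0\}$, and let $y\in\mathcal D_n^\circ$. Take $h>y_1$ and $t_j=j$ for $j\le n$. The equations $h\prod_j(1+r_it_j)^{-1}=y_i$ determine rates $0<r_1<\dots<r_n$. The Jacobian in $t$ of the logarithms of the left sides is $\big(-(r_i^{-1}+t_j)^{-1}\big)_{ij}$. Up to sign this is a Cauchy matrix, so it is invertible. The inverse function theorem gives the first assertion.

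Suppose that there is no conflict of size $1$. For $y,z\in\mathcal P_{\mathbf r}$ and $\lambda\in(0,1)$, we then have
$$A(\lambda y+(1-\lambda)z)\ge A(\lambda A(y)+(1-\lambda)z).$$
Otherwise, taking $h_2$ slightly below $A(y)$ and $h_3$ slightly above the left side would give a conflict. Rescaling $z$ and using continuity, we get
$$A(\lambda y+z)\ge A(\lambda A(y)+z),\qquad y,z\in\mathcal P_{\mathbf r},\ \lambda\in(0,1].\tag{4.5}$$
For $y\in\mathcal D_n^\circ$, use the rates from the first assertion. The choices $z=\beta$ and $z=y-\lambda A(y)$ give
$$A(\lambda y+\beta)\ge\lambda A(y)+\beta\qquad\text{for }\lambda\in(0,1],\ \beta>0,\tag{4.6}$$
$$A\big(y+\lambda(y-A(y))\big)\ge A(y)\qquad\text{for all small }\lambda>0.\tag{4.7}$$

*Step 1.* We show that, for $y\in\mathcal D_n^\circ$ and $t\in(0,1)$,
$$A\big(ty+(1-t)A(y)\big)\le A(y).\tag{4.8}$$
Put $c:=A(y)$ and $y^0:=ty+(1-t)c$, and suppose that $A(y^0)>c$. For $c'\in(c,A(y^0))$, consider the segment
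$$y(s):=c'+s(y^0-c'),\qquad 1\le s\le1/t.$$
It ends at $y(1/t)=y-(1/t-1)(c'-c)$, so it lies in $\mathcal D_n^\circ$ when $c'$ is close to $c$.

Let $s^*$ be the largest $s$ with $A(y(s))\ge c'$, and put $z:=y(s^*)$. Since $y(1/t)\le y$, we have $s^*<1/t$. However,
$$y((1+\lambda)s^*)=z+\lambda(z-c')\ge z+\lambda(z-A(z)).$$
By (4.7), this profile has value at least $c'$ for small $\lambda>0$. This contradicts the choice of $s^*$.

*Step 2.* Let $y$ and $y'=\alpha y+\beta$ both lie in $\mathcal D_n^\circ$, where $\alpha>0$ and $\beta\in\mathbb R$. Note that $A(y')>0$. For small $t$, (4.8) and (4.6) give
$$A(y')\ge A\big(t\alpha y+t\beta+(1-t)A(y')\big)\ge t\alpha A(y)+t\beta+(1-t)A(y').$$
Hence $A(y')\ge\alpha A(y)+\beta$. Exchanging $y$ and $y'$ gives equality.

*Step 3.* Each point of $\mathcal D_n^\circ$ has a ball around it contained in some $\mathcal P_{\mathbf r}$. For $y,z$ in this ball, (4.5) and Step 2 give
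$$2A\big(\tfrac{y+z}2\big)=A(y+z)\ge A(A(y)+z)=A(y)+A(z).$$
So $A$ is locally concave, and therefore concave on the convex set $\mathcal D_n^\circ$. Together with Step 2 and continuity, this proves (3.1) on $\mathcal D_n$. ∎

Inequality (4.5) resembles the negative certainty independence axiom of Dillenberger (2010), which Cerreia-Vioglio, Dillenberger and Ortoleva (2015) turn into an infimum representation. Here it is the members' values that are mixed, rather than lotteries. Moreover, the inequality is available only within each $\mathcal P_{\mathbf r}$, which is why the argument is local.

### 4.4 Main results

**Theorem 4.4.** *Assume A-(i) and A-(ii). The following statements are equivalent.*

*(a) The rule $A$ is maxmin.*

*(b) Every problem has an optimal equilibrium.*

*(c) Every problem has a smallest equilibrium.*

*Under A-(iii), they are also equivalent to the following one.*

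*(d) There is $\Gamma<\infty$ such that every problem has a $\Gamma$-optimal equilibrium.*

*The equivalences remain true when (b)–(d) are restricted to elementary problems.*

*Proof.* By Proposition 3.2, (a) implies the other statements. Suppose that (a) fails. By Lemma 3.1, (3.1) fails. Every profile is the bounded a.e. limit of its step approximations on $n$ equal intervals. By A-(ii), (3.1) therefore fails on some $\mathcal D_n$. Proposition 4.3 gives a conflict of size $1$, and Proposition 4.2 gives the required elementary problems. ∎

**Theorem 4.5.** *Let $\phi$ be a non-affine attitude function, with $\phi(0)=-\infty$ allowed. For every $\Gamma\ge1$, some elementary problem with at most three rates has no $\Gamma$-optimal equilibrium under $A_\phi$.*

*Proof.* **Case 1**: $\phi(0)>-\infty$. By Proposition 4.2(b), it suffices to find a conflict for two groups of equal size. Suppose that there is none. Proposition 4.3 then gives
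$$M(a,b):=\phi^{-1}\Big(\frac{\phi(a)+\phi(b)}2\Big)=\theta a+(1-\theta)b\qquad(a\ge b\ge0),$$
where $\theta=M(1,0)\in(0,1)$. The first expression shows that $M(M(1,\theta),M(\theta,0))=\theta$. The second shows that this quantity equals $3\theta^2-2\theta^3$. Hence $\theta=1/2$. Thus the continuous function $\phi$ satisfies Jensen's equation and is affine, a contradiction.

**Case 2**: $\phi(0)=-\infty$. Use two groups, of sizes $1-\eta$ and $\eta$. Put $h_2:=1/(16\Gamma^2)$ and $h_3:=1/(4\Gamma)$. Choose $\eta$ so small that $A_\phi(1/2,h_2/2)>1/4$. Since $A_\phi(1,0)=0$, there is $s\in(0,1)$ with $A_\phi(1,s)=1/(8\Gamma)$.

By Proposition 4.3, the profile $y=z=(1,s)$ belongs to some $\mathcal P_{\mathbf r}$. With $\lambda=1/2$, these data form a conflict of size $\Gamma$. Proposition 4.2(a) completes the proof. ∎

**Example.** Let $A(y)$ be the expectile of level $\alpha\in(0,1)$, that is, the root $c$ of
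$$\alpha\int_0^1(y-c)^+du=(1-\alpha)\int_0^1(c-y)^+du.$$
It satisfies A-(i) to A-(iii). For $\alpha\le1/2$ it satisfies (3.1) (Bellini et al. (2014)), so an optimal equilibrium always exists. For $\alpha>1/2$ and three equal groups,
$$A(1,0,0)+A(1,1,0)-A(2,1,0)=\frac{(2\alpha-1)(1-\alpha)}{(1+\alpha)(2-\alpha)}>0.$$
So (3.1) fails, and the worst-case loss factor jumps from $1$ to $\infty$ as $\alpha$ passes $1/2$.

## 5 Impacts of the Attitude Function and the Diversity Distribution under the Put Payoff

In this section C-(i) holds, $g(x)=(K-x)^+$, and $\phi(x)=-x^{-q}$ with $q>0$. Then $x\phi'(x)$ is strictly decreasing, so C-(iii) fails. We assume that $F_\rho$ has a largest rate $\bar r$, of mass $\omega\in(0,1)$, and we put
$$L:=q^{-1}\ln(1/\omega).$$
The first lemma adapts Lemma 4.1 of DYZ.

**Lemma 5.1.** *Every equilibrium is dominated at all states by an equilibrium of the form $(0,a]$, with $0<a\le K$.*

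*Proof.* An equilibrium $S$ meets $(0,K]$, since otherwise $V(\cdot,S)=0$. Let $a:=\max(S\cap(0,K])$. If $x\in(0,a)\setminus S$, then $K-X$ is a bounded nonnegative supermartingale up to $\tau_S>0$. Every member's value is then strictly below $g(x)$, which is impossible. So $(0,a]\subseteq S$. All other points of $S$ have zero payoff, and hence $v^S\le v^{(0,a]}$. ∎

It therefore suffices to compare barriers. We use the depths $s:=K-a\in[0,K)$ and $t:=K-x$. For $x\ge a$, write
$$\mathbb E^x[e^{-r\tau_a}]=\exp\Big(-\int_t^sk_r\Big).$$
The function $k_r\ge0$ is continuous, and it is nondecreasing in $r$. The value of barrier $s$ at depth $t$ is
$$\Lambda(t,s)=s\Big(\int\exp\Big(q\int_t^sk_r\Big)dF_\rho(r)\Big)^{-1/q}\quad(t\le s),\qquad\Lambda(t,s)=t\quad(t\ge s).\tag{5.1}$$
Barrier $s$ is an equilibrium if and only if $\Lambda(t,s)\ge t$ for all $0<t<s$. Under C-(ii), each $k_r$ is nondecreasing on $[0,K)$ (DYZ, Proposition 4.2(a)).

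### 5.1 The sharp rate under condition C-(ii)

**Theorem 5.2.** *Under C-(ii), there is a $\gamma$-optimal equilibrium, where $\gamma>2$ solves $(\gamma-2)\ln\gamma=L$. For fixed $q$, the supremum of the loss factor over these problems is*
$$(1+o(1))\frac{L}{\ln L}\qquad\text{as }\omega\to0.$$
*The lower bound holds for a geometric Brownian motion and two rates.*

*Proof.* *Upper bound.* Fix $t>0$. Each function $s\mapsto\int_t^sk_r$ is convex. By Hölder's inequality, $\ln\Lambda(t,s)$ is concave in $s\ge t$, and it equals $\ln t$ at $s=t$. Hence the equilibrium barriers form an interval starting at $0$. Let $\bar s$ be its supremum, which we may assume to be positive. Then $s_0:=\bar s/\gamma$ is an equilibrium.

For an equilibrium $s>s_0$, keeping only the atom at $\bar r$ in (5.1) gives
$$s_0\le\Lambda(s_0,s)\le s\exp\big(L-(s-s_0)k_{\bar r}(s_0)\big).$$
Letting $s\uparrow\bar s$, we get
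$$(\gamma-1)s_0k_{\bar r}(s_0)\le L+\ln\gamma=(\gamma-1)\ln\gamma.$$
Therefore $\int_0^{s_0}k_r\le\ln\gamma$ for all $r\le\bar r$.

Now compare $s_0$ with any equilibrium $s$.

- Let $s\ge s_0$. For $t\le s_0$, we have $\Lambda(t,s)\le(s/s_0)\Lambda(t,s_0)\le\gamma\Lambda(t,s_0)$. For $t\ge s_0$, we have $\Lambda(t,s)\le\max(s,t)\le\gamma t=\gamma\Lambda(t,s_0)$.
- Let $s<s_0$. For $t\le s$, the bound on $\int_0^{s_0}k_r$ gives $\Lambda(t,s)\le\gamma\Lambda(t,s_0)$. For $t\ge s$, we have $\Lambda(t,s)=t\le\Lambda(t,s_0)$.

So $s_0$ is $\gamma$-optimal. Moreover, $\gamma\sim L/\ln L$ as $L\to\infty$.

*Lower bound.* Take $K=1$ and $dX_t=\frac12X_tdt+X_tdW_t$, so that $k_r(s)=\sqrt{2r}/(1-s)$. Fix $c>0$ with $e^{q/2}+e^{-qc}\le e^q$. For large $L$, put $N:=(L-c)(L-1)$. Use the rates $1/2$ and $N^2/2$, with masses $1-\omega$ and $\omega$.

Let $s_1:=1/L$. For $t=(1-z)s_1$ with $z\in[0,1]$, we have
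$$\Lambda(t,s_1)\ge s_1\Phi(z)^{-1/q},\qquad\Phi(z):=(1-\omega)e^{qz/(L-1)}+\omega e^{qz(L-c)}.$$
The function $\Phi$ is log-convex, with $\Phi(0)=1$ and $\Phi(1)\le e^q$. Hence $\Lambda(t,s_1)\ge s_1e^{-z}\ge t$. So $s_1$ is an equilibrium, and so is the smaller barrier $1/N$.

Put $s_*:=\ln(4L)/N\in(1/N,s_1)$. At $t=s_*$ we have $z(L-c)\le L-\ln L$, and thus
$$\Phi(z)\le e^{q/(L-1)}+L^{-q}=1+o(1).$$
Every barrier $s\le s_*$ therefore satisfies
$$\frac{\Lambda(s_*,s_1)}{\Lambda(s_*,s)}\ge(1-o(1))\frac{s_1}{s_*}=(1-o(1))\frac L{\ln L}.$$
As $t\to-\infty$, the larger rate dominates in (5.1). Every barrier $s>s_*$ therefore satisfies
$$\lim_{t\to-\infty}\frac{\Lambda(t,1/N)}{\Lambda(t,s)}=\frac{(1-1/N)^N}{Ns(1-s)^N}\ge\frac{e^{Ns}}{4Ns}\ge\frac L{\ln(4L)}.$$
These two estimates cover all barriers. ∎

### 5.2 The exact factor without condition C-(ii)

**Theorem 5.3.** *Fix $q>0$ and $\omega\in(0,1)$. The supremum of the loss factor over Put problems satisfying C-(i) is exactly $e^L=\omega^{-1/q}$. It is approached by driftless diffusions with two rates.*

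*Proof.* *Upper bound.* Let $U$ be the value of the classical stopping problem with rate $\bar r$. By standard theory (Peskir and Shiryaev (2006)), the closed set $S:=\{U=g\}$ is optimal for that problem. Every member values $S$ at least at $U\ge g$, so $S$ is an equilibrium and $V(\cdot,S)\ge U$. Keeping only the atom at $\bar r$ gives $V(\cdot,R)\le\omega^{-1/q}U$ for every $R$.

*Lower bound.* Let $K=1$ and $1\le\Gamma<\Gamma'<e^L$. Choose $Z>1$ with $(1-\omega)Z^{-q/2}+\omega<\Gamma^{-q}$. For $\varepsilon>0$, put
$$\delta:=\frac{(\Gamma')^{-1/\varepsilon}}{2Z},\qquad\Psi(z):=(1-\omega)z^{-q/2}+\omega z^{q\varepsilon}.$$
As $\varepsilon\to0$, we have $\Psi(1/\delta)\to\omega(\Gamma')^q<1$. Fix $\varepsilon$ such that $\Psi(1/\delta)<1$ and $\Psi(Z)<\Gamma^{-q}$. Since $\Psi$ is convex in $\ln z$ and $\Psi(1)=1$, we have $\Psi\le1$ on $[1,1/\delta]$.

Choose a smooth function $\ell>0$ on $(0,\infty)$, with $\ell'>-1$, such that:

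- $\ell(x)=x$ near $0$ and near $\infty$;
- $\ell(x)\ge(1-x)/(1+\varepsilon)$ on $[1/2,1]$, with equality on $[1/2,1-\delta]$;
- $\ell(x)\ge1-x$ on $[1-\delta/2,1]$.

Let $\mu=0$ and $\sigma^2=2\ell^2/(1+\ell')$, so that $\sigma(x)=x$ near both ends. The decreasing function $f=\exp(-\int dx/\ell)$ solves $\frac12\sigma^2f''=f$. With $\bar r=1$, this gives $k_{\bar r}(s)=1/\ell(1-s)$. Since $\ell(x)+x$ is increasing, we also have $sk_{\bar r}(s)\ge1$ on $[\delta,1)$.

The diffusion hits each lower level almost surely, and $x\mapsto\mathbb E^x[e^{-r\tau_{1/4}}]$ is convex on $[1/4,\infty)$. Consequently,
$$\sup_{[0,1/2]}k_r\le4\big(1/\mathbb E^1[e^{-r\tau_{1/4}}]-1\big)\to0\qquad\text{as }r\downarrow0.$$
Choose the other rate $r<1$ so that $k_r\le1$ on $[0,1/2]$. In particular, $k_r(s)\le1/(2s)$ there.

For $0<t<s\le1/2$ and $z:=s/t$, formula (5.1) now gives
$$\big(t/\Lambda(t,s)\big)^q\le(1-\omega)z^{-q/2}+\omega\min(z,1/\delta)^{q\varepsilon}\le1.$$
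So every barrier $s\le1/2$ is an equilibrium.

At $t=1/(2Z)$, the same estimate and $\Psi(Z)<\Gamma^{-q}$ give $\Lambda(t,1/2)>\Gamma t$. Hence no barrier $s\le1/(2Z)$ is $\Gamma$-optimal.

Finally, let $s>1/(2Z)$. Because $\sigma(x)=x$ near $\infty$, the larger rate again dominates in (5.1) as $t\to-\infty$. Thus
$$\lim_{t\to-\infty}\frac{\Lambda(t,\delta)}{\Lambda(t,s)}=\exp\int_\delta^s\Big(k_{\bar r}(\xi)-\frac1\xi\Big)d\xi\ge(2Z\delta)^{-\varepsilon}=\Gamma'>\Gamma.$$
No equilibrium is $\Gamma$-optimal, and $\Gamma<e^L$ was arbitrary. ∎
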